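\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}

\title{A Greedy Algorithm with Optimal Regret\\ for Agnostic Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy play does well in contextual bandit experiments, but its known guarantees need a correct model and favorable contexts. The algorithms that are optimal without these assumptions construct a distribution over policies and randomize. We show that a change of loss estimator makes greedy play optimal. Each observed loss is weighted by how long it has been since the learner's past policies would have taken the same action in the same context. Always playing the empirical risk minimizer on these examples gives expected regret $O(\sqrt{KT\log|\Pi|})$ with $K$ actions, for every policy class~$\Pi$, every i.i.d.\ distribution and every horizon~$T$. The algorithm has no randomization, exploration bonus or warm start. The guarantee holds exactly when losses are encoded as nonnegative numbers. The learner can also certify its own regret without knowing the complexity of~$\Pi$, which yields a near-optimal algorithm with no hyperparameter. After a short closing phase, the deterministic logs give unbiased estimates of the loss of every policy.
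\end{abstract}

\section{Introduction}

Does a contextual bandit algorithm need anything beyond a loss estimator and a supervised learner?

The simplest way to learn from bandit feedback is to fit a policy to the data collected so far, play it, and repeat. In a comparison on more than 500 datasets, \citet{bietti} found that this Greedy method came a close second, ahead of most algorithms designed to explore. They also recorded two objections to it: it can fail completely on hard problems, and its logs are of no use for counterfactual evaluation. They asked for an understanding of its implicit exploration, and for methods that are more robust.

Existing theory supports the objections. Greedy least squares has low regret when the model is correct and the contexts are diverse \citep{bastani,kannan}. Without an identifiability condition it can have linear regret even when the model is correct \citep{slivkins}. In the \emph{agnostic} setting, which assumes only i.i.d.\ data, the optimal oracle-efficient algorithms are far from greedy. They solve a convex program for a distribution over policies that covers every plausible competitor, and then sample from it \citep{dudik,agarwal14}. Recent advances on small losses \citep{marinov} and adversarial losses \citep{banihashem} also rely on purpose-built exploration.

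We show that both objections can be met by changing only the importance weights. A greedy learner has no propensities to divide by, since it plays its action with probability one. It can, however, run its earlier policies on the current context and see how long ago one of them would have chosen the current action. We call this waiting time the \emph{age} of the context-action pair, and use it in place of the inverse propensity.

\begin{theorem}[informal]\label{thm:informal}
For any finite policy class~$\Pi$ over $K$ actions and any i.i.d.\ distribution with losses in $[0,1]$, playing the minimizer of the age-weighted empirical loss in every round gives expected regret at most $88\sqrt{KT\log(3|\Pi|)}$ for all~$T$.
\end{theorem}

This is the rate of the inefficient Exp4 algorithm \citep{auer}, and it matches the lower bound of \citet{agarwal12} up to a factor $\sqrt{\log K}$. It has none of the $\log T$ factors in the bounds of \citet{dudik} and \citet{agarwal14}. To our knowledge it is the first $\sqrt T$ guarantee over arbitrary policy classes for a learner that always follows its current empirical risk minimizer. The analysis has four further consequences.
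\begin{itemize}
\item If losses are encoded in $[c,c+1]$, the regret is $O(\sqrt T)$ for every $c\ge0$ and can be linear for every $c<0$.
\item The gap between observed loss and training loss bounds the regret, with no term for the complexity of~$\Pi$. This gives a near-optimal algorithm that is told neither $K$ nor $\log|\Pi|$, whereas the algorithms of \citet{dudik}, \citet{agarwal14} and \citet{marinov} take both as inputs.
\item With $O(K+\sqrt{KT\log|\Pi|})$ additional deterministic rounds, the logs give unbiased estimates for all policies, with mean squared error $O(K/T)$ for near-optimal ones.
\item The algorithm applies unchanged to episodic reinforcement learning in arbitrary environments, with $K$ replaced by the expected number of distinct trajectories that $\Pi$ can generate.
\end{itemize}

The exploration comes from the bias of the estimator. \citet{bietti} set aside propensity-based versions of Greedy because of their bias, but they also noticed that an optimistic encoding gives Greedy some early exploration. With age weights and nonnegative losses, the bias always favors policies whose actions have been neglected. We show that the accumulated bias of any policy bounds the variance of its estimate, and that the total bias of the policies actually played is $O(\sqrt T)$. The greedy choice then controls regret and variance through a single inequality.

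Several ingredients have precedents. Waiting times estimate inverse propensities in geometric resampling \citep{neubartok}, where one waits on fresh draws from a randomized learner. Downward-biased loss estimates provide implicit exploration within exponential weights \citep{kocak,neu}. Optimistic initial values \citep{evendar} and recency bonuses \citep{sutton} are classical in tabular problems. \citet{strehl} treat the variation of deterministic policies over time as randomization, provided the policies do not depend on the data. The closest work is that of \citet{xu}, who also replay past policies on the current context and use a potential for each context. Their algorithm adds an explicit bonus and needs a correct regression model. Our induction, which ties the variance of a policy to its suboptimality, follows the pattern of \citet{dudik} and \citet{agarwal14}.

\subsection{Organization of the paper}
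\begin{itemize}
\item Section~\ref{sec:setup} fixes the setting and defines age weighting.
\item Section~\ref{sec:alg} gives the greedy algorithm and its self-tuned version.
\item Section~\ref{sec:analysis} proves the regret bound (Theorem~\ref{thm:regret}) and its consequences.
\item Section~\ref{sec:discussion} draws practical lessons and lists what remains open. The appendices cover computation and infinite policy classes.
\end{itemize}

\section{Contextual Bandit Setup}\label{sec:setup}

\subsection{Learning Setting}
The pairs $(x_t,\ell_t)$ are i.i.d.\ from an unknown distribution~$D$. Here $x_t$ is a context and $\ell_t(a)\in[0,1]$ is the loss of action~$a$. In round~$t$ the learner sees $x_t$, plays $a_t$, and sees only $\ell_t(a_t)$. A policy maps contexts to actions. The class $\Pi$ is finite except where stated otherwise. Write $\Pi(x)=\{\pi(x):\pi\in\Pi\}$, and let $K$ be any number with $K\ge\E|\Pi(x)|$. The number of actions is always a valid choice. Set $d=\log(3|\Pi|)$.

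We write $\E_D$ for the expectation over a fresh pair $(x,\ell)\sim D$ with the history held fixed. Let $L(\pi)=\E_D[\ell(\pi(x))]$, let $\pi^*$ minimize $L$ over~$\Pi$, and let $\Delta(\pi)=L(\pi)-L(\pi^*)$. Our learners commit to a policy in~$\Pi$ before each round, and the regret $R_T$ is the sum of $\Delta$ over the policies used in the first $T$ rounds. The realized regret $\sum_{t\le T}(\ell_t(a_t)-\ell_t(\pi^*(x_t)))$ has the same expectation. By Azuma's inequality it exceeds $R_T$ by at most $\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.

\subsection{Optimization Oracle}
The learner accesses $\Pi$ through a cost-sensitive classification (CSC) oracle. Given examples $(x_t,\hat\ell_t)$, the oracle returns a minimizer of $\sum_t\hat\ell_t(\pi(x_t))$ over~$\Pi$, with ties broken by any rule. Each of our cost vectors is nonnegative and has at most one nonzero entry. Examples are appended and never modified.

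\subsection{Loss Estimates}\label{sub:estimates}
Rounds are grouped into \emph{steps}. Step~$j$ has $n_j$ rounds, uses one policy~$\pi_j$, and ends at round $t_j=n_1+\dots+n_j$, with $t_0=0$. It also has a rate $\alpha_j\in(0,1]$, and we write $\beta_j=\alpha_j/n_j$. Let $I_j(x,a)=\1\{\pi_j(x)=a\}$. The \emph{age} $A_j(x,a)$ is defined for each pair $(x,a)$ by
\begin{equation}\label{eq:age}
A_1=n_1,\qquad A_j^+=(1-\alpha_jI_j)A_j,\qquad A_{j+1}=A_j^++n_{j+1}.
\end{equation}
Thus the age grows by one per round, and it loses a fraction $\alpha_j$ whenever the current policy would choose $a$ at~$x$. The context $x$ need never have appeared. For a round $t$ in step~$j$, the \emph{age-weighted} estimate is
\begin{equation}\label{eq:estimate}
\hat\ell_t(a)=\beta_j\,A_j(x_t,a_t)\,\ell_t(a_t)\,\1\{a=a_t\}.
\end{equation}
The weight is computed by evaluating earlier policies at~$x_t$.

For intuition, take $\alpha_j=1$ and steps of equal length. The weight is then the number of steps since a policy last chose $a_t$ at~$x_t$. If this happens in a fraction $p$ of the steps, the average weight is $1/p$, as in inverse propensity scoring (IPS).

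\section{Algorithms}\label{sec:alg}

\subsection{Greedy with age weighting}

\begin{algorithm}[h]
\caption{Greedy with age weighting}\label{alg:greedy}
\begin{algorithmic}
\FOR{$j=1,2,\dots$}
\STATE $\pi_j:=$ the output of the CSC oracle on all stored examples;
\FOR{$t=t_{j-1}+1,\dots,t_j$}
\STATE Observe $x_t$, play $a_t=\pi_j(x_t)$, observe $\ell_t(a_t)$;
\STATE Store $(x_t,\hat\ell_t)$, with $\hat\ell_t$ given by~\eqref{eq:estimate};
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We consider two schedules for Algorithm~\ref{alg:greedy}, each with one parameter $\gamma>0$.
\begin{itemize}
\item \textbf{Per-round}: $n_j=1$ and $\alpha_j=\min(1,\gamma/\sqrt j)$. The learner refits after every example.
\item \textbf{Batched}: $\alpha_j=1$, and $n_j$ is the least integer $n\ge1$ with $\gamma n\ge\sqrt{t_{j-1}+n}$.
\end{itemize}
Both schedules satisfy
\begin{equation}\label{eq:schedule}
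\beta_{j+1}\le\beta_j,\qquad \beta_j\le\frac{\gamma}{\sqrt{t_j}},\qquad\text{and}\qquad \beta_j\ge\frac{\gamma}{2\sqrt{t_j}}\ \text{ whenever } t_j>\gamma^2 .
\end{equation}
Our default parameter is $\gamma_0=\frac14\sqrt{K/d}$. With it, the batched schedule makes $O(\sqrt{KT/d})$ oracle calls, and computing a weight takes $O(K)$ policy evaluations on average. Appendix~\ref{app:details} verifies these facts.

We normalize the objective minimized at step $j$ as
\[
\hat L_j(\pi)=\frac1{t_j}\sum_{t\le t_{j-1}}\hat\ell_t(\pi(x_t)).
\]

\subsection{Self-tuned Greedy}
For the per-round schedule, define the cumulative gap between observed loss and training loss,
\begin{equation}\label{eq:gap}
G_t=\sum_{s\le t}\bigl(\ell_s(a_s)-\hat L_s(\pi_s)\bigr).
\end{equation}
Algorithm~\ref{alg:tuned} keeps a value of $\gamma$ for as long as this gap stays small. Its only input is the horizon.

\begin{algorithm}[h]
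\caption{Self-tuned Greedy (stops after $T$ rounds in total)}\label{alg:tuned}
\begin{algorithmic}
\STATE $z:=\log(5T^3)$;
\FOR{$H=2,4,8,\dots$}
\FOR{each $\gamma\in\{2^i:i\in\mathbb Z\}$ with $1/H\le\gamma\le H/z$}
\STATE Run a new copy of Algorithm~\ref{alg:greedy} (per-round, parameter $\gamma$) until $G_t>H\sqrt t$, where $t$ counts the rounds of this copy;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

Section~\ref{sub:correctness} studies the estimator for any policies $\pi_j$ chosen from past data. Section~\ref{sub:regret} uses the greedy choice to bound the regret. The remaining subsections derive the consequences. We assume~\eqref{eq:schedule} throughout, and we often use
\begin{equation}\label{eq:sum}
\sum_{k\le j}\frac{n_k}{\sqrt{t_k}}\le2\sqrt{t_j}.
\end{equation}

\subsection{Bias and Deviations}\label{sub:correctness}

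\paragraph{Definitions.}
Let $\mathcal H_t$ be the history through round~$t$. For any policy~$\pi$, define its bias, its accumulated bias and its estimation noise by
\begin{gather*}
b_j(\pi)=\frac{\E_D[\ell(\pi(x))A_j(x,\pi(x))]}{t_j},\qquad B_j(\pi)=\sum_{k\le j}n_kb_k(\pi),\\
M_j(\pi)=\sum_{t\le t_{j-1}}\Bigl(\hat\ell_t(\pi(x_t))-\E[\hat\ell_t(\pi(x_t))\mid\mathcal H_{t-1}]\Bigr).
\end{gather*}
Since $0\le A_j\le t_j$, we have $0\le b_j(\pi)\le1$. The first lemma is deterministic and concerns a single pair $(x,a)$.

\begin{lemma}[Ages]\label{lem:ages}
For every sequence of policies, every pair $(x,a)$ and every $j$,
\begin{align}
&\sum_{k<j}\alpha_kI_kA_k=t_j-A_j,\qquad \sum_{k\le j}\alpha_kI_kA_k=t_j-A_j^+,\label{eq:a1}\\
&\sum_{k\le j:\ t_k>\gamma^2}\frac{n_kI_kA_k}{t_k}\le\frac{4\sqrt{t_j}}{\gamma},\label{eq:a2}\\
&\sum_{k\le j}n_k\beta_k^2I_kA_k^2+\beta_j(A_j^+)^2\le2\gamma\sqrt{t_j}\sum_{k\le j}\frac{n_kA_k}{t_k}.\label{eq:a3}
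\end{align}
\end{lemma}
\begin{proof}
Summing $A_{k+1}-A_k=n_{k+1}-\alpha_kI_kA_k$ gives the first identity in~\eqref{eq:a1}. Adding $\alpha_jI_jA_j=A_j-A_j^+$ gives the second.

For~\eqref{eq:a2}, let $y_k=\alpha_kI_kA_k$. By~\eqref{eq:a1}, each partial sum of $(y_k)$ is at most the corresponding partial sum of $(n_k)$. As $1/\sqrt{t_k}$ decreases, summation by parts and~\eqref{eq:sum} give $\sum_{k\le j}y_k/\sqrt{t_k}\le2\sqrt{t_j}$. When $t_k>\gamma^2$, condition~\eqref{eq:schedule} gives $n_k/t_k=\alpha_k/(\beta_kt_k)\le2\alpha_k/(\gamma\sqrt{t_k})$. This proves~\eqref{eq:a2}.

For~\eqref{eq:a3}, note that $n_k\beta_k^2=\beta_k\alpha_k$ and
$A_k^2-(A_k^+)^2=\alpha_k(2-\alpha_k)I_kA_k^2\ge\alpha_kI_kA_k^2$.
The left side of~\eqref{eq:a3} is therefore at most
\[
\sum_{k\le j}\beta_kA_k^2-\sum_{k<j}\beta_k(A_k^+)^2
\le\sum_{k\le j}\beta_k\bigl(A_k^2-(A_k-n_k)^2\bigr)
\le2\sum_{k\le j}\beta_kn_kA_k .
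\]
The first inequality uses $\beta_k\ge\beta_{k+1}$, $A_k^+=A_{k+1}-n_{k+1}$ and $A_1=n_1$. Finally, $\beta_k\le\gamma/\sqrt{t_k}\le\gamma\sqrt{t_j}/t_k$.
\end{proof}

Averaging over contexts turns these into three statements about the bias. It is optimistic, it is small on the policies played, and it bounds the variance.

\begin{lemma}[Bias]\label{lem:bias}
Suppose each $\pi_k\in\Pi$ is chosen before step~$k$. For every policy $\pi$ and every $j$,
\begin{align}
&\hat L_j(\pi)=L(\pi)-b_j(\pi)+M_j(\pi)/t_j,\label{eq:b1}\\
&\sum_{k\le j}n_kb_k(\pi_k)\le(4K/\gamma+\gamma)\sqrt{t_j},\label{eq:b2}\\
&\sum_{t\le t_j}\E[\hat\ell_t(\pi(x_t))^2\mid\mathcal H_{t-1}]\le2\gamma\sqrt{t_j}\,B_j(\pi).\label{eq:b3}
\end{align}
\end{lemma}
\begin{proof}
For a round $t$ in step~$k$ we have $\hat\ell_t(\pi(x_t))=\beta_k\,\ell_t(\pi(x_t))\,(I_kA_k)(x_t,\pi(x_t))$, and the function $I_kA_k$ is fixed before the step. The conditional means over step $k$ therefore add up to
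\[
\E_D\bigl[\ell(\pi(x))\,(\alpha_kI_kA_k)(x,\pi(x))\bigr].
\]
By~\eqref{eq:a1}, their sum over $k<j$ is $t_jL(\pi)-t_jb_j(\pi)$, which gives~\eqref{eq:b1}. Since $\ell^2\le\ell$, the conditional second moments over step $k$ add up to at most $\E_D[\ell(\pi(x))\,(n_k\beta_k^2I_kA_k^2)(x,\pi(x))]$. Then~\eqref{eq:a3} gives~\eqref{eq:b3}.

In~\eqref{eq:b2}, the steps with $t_k\le\gamma^2$ contribute at most $\min(\gamma^2,t_j)\le\gamma\sqrt{t_j}$. For the other steps, use
$b_k(\pi_k)\le\E_D\sum_{a\in\Pi(x)}(I_kA_k)(x,a)/t_k$
and apply~\eqref{eq:a2} to each pair. They contribute at most $4\sqrt{t_j}\,\E|\Pi(x)|/\gamma$.
\end{proof}

\begin{lemma}[Deviation bounds]\label{lem:dev}
For a fixed finite set $\Pi'$ of policies, let $Z_j(\Pi')$ be the least number $Z\ge0$ such that
\begin{equation}\label{eq:dev}
|M_j(\pi)|\le\tfrac18B_{j-1}(\pi)+16\gamma\sqrt{t_j}\,Z\qquad\text{for all }\pi\in\Pi'.
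\end{equation}
Then $\E\,e^{Z_j(\Pi')}\le3|\Pi'|$.
\end{lemma}
\begin{proof}
Let $\theta=1/(16\gamma\sqrt{t_j})$. In a step $k\le j$ the estimates lie in $[0,\beta_kt_k]\subseteq[0,\gamma\sqrt{t_j}]$. Hence each increment of $\theta M_j(\pi)$ has absolute value at most~$1$. Let $Q$ be the sum of the conditional variances of the increments of $M_j(\pi)$. Applying $e^y\le1+y+y^2$ for $|y|\le1$ to one increment at a time gives $\E\exp(\pm\theta M_j(\pi)-\theta^2Q)\le1$. By~\eqref{eq:b3}, $\theta^2Q\le\theta B_{j-1}(\pi)/8$. It remains to take expectations in
\[
e^{Z_j(\Pi')}\le1+\sum_{\pi\in\Pi'}\sum_{\pm}\exp\bigl(\pm\theta M_j(\pi)-\theta B_{j-1}(\pi)/8\bigr).\qedhere
\]
\end{proof}

\subsection{Regret Analysis}\label{sub:regret}

Write $Z_j=Z_j(\Pi)$. Set $\Phi_0=0$ and define recursively
\begin{equation}\label{eq:phi}
e_k=\frac{\Phi_{k-1}}{8t_k}+\frac{16\gamma Z_k}{\sqrt{t_k}},\qquad
\Phi_j=(4K/\gamma+\gamma)\sqrt{t_j}+2\sum_{k\le j}n_ke_k .
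\end{equation}
A good policy cannot carry a large bias for long, because it would then beat the policies that were played. The next lemma makes this precise and bounds the regret at the same time.

\begin{lemma}[Greedy controls the bias]\label{lem:main}
Algorithm~\ref{alg:greedy} satisfies, for every $j\ge0$ and every $\pi\in\Pi$,
\begin{equation}\label{eq:main}
\tfrac34R_{t_j}+B_j(\pi)\le\tfrac54t_j\Delta(\pi)+\Phi_j .
\end{equation}
Moreover, for every $k\ge1$ and every $\pi\in\Pi$,
\begin{equation}\label{eq:noise}
|M_k(\pi)|/t_k\le\tfrac14\Delta(\pi)+e_k .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $j$, and the case $j=0$ is trivial. Suppose~\eqref{eq:main} holds for all smaller indices. Since the regret is nonnegative, $B_{k-1}(\pi)\le2t_k\Delta(\pi)+\Phi_{k-1}$ for all $k\le j$ and $\pi\in\Pi$. Substituting in~\eqref{eq:dev} gives~\eqref{eq:noise} for all $k\le j$.

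The oracle guarantees $\hat L_k(\pi_k)\le\hat L_k(\pi)$. By~\eqref{eq:b1}, this reads
\[
\Delta(\pi_k)+b_k(\pi)\le\Delta(\pi)+b_k(\pi_k)+\frac{M_k(\pi)-M_k(\pi_k)}{t_k}.
\]
Applying~\eqref{eq:noise} to both $\pi$ and $\pi_k$, we obtain
\[
\tfrac34\Delta(\pi_k)+b_k(\pi)\le\tfrac54\Delta(\pi)+b_k(\pi_k)+2e_k .
\]
Multiply by $n_k$, sum over $k\le j$, and use~\eqref{eq:b2}. The result is~\eqref{eq:main}.
\end{proof}

\begin{lemma}\label{lem:phi}
For each $j\ge1$ there is a convex combination $\bar Z_j$ of $Z_1,\dots,Z_j$, with deterministic weights, such that
\[
\Phi_j\le\bigl(8K/\gamma+2\gamma+128\gamma\bar Z_j\bigr)\sqrt{t_j}.
\]
\end{lemma}
\begin{proof}
Unrolling~\eqref{eq:phi} gives $\Phi_j=c_{j0}+\sum_{k=1}^jc_{jk}Z_k$ with deterministic positive coefficients. Let $\bar Z_j=\sum_{k=1}^jc_{jk}Z_k/\sum_{k=1}^jc_{jk}$. The value of $\Phi_j$ does not change if every $Z_k$ is replaced by $z=\bar Z_j$. It therefore suffices to show that the recursion with all $Z_k$ equal to $z$ satisfies $\Phi_i\le C\sqrt{t_i}$ for all $i$, where $C=8K/\gamma+2\gamma+128\gamma z$. If this holds for indices below $i$, then $2e_k\le(C/4+32\gamma z)/\sqrt{t_k}$ for $k\le i$. By~\eqref{eq:sum},
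\[
\Phi_i\le\bigl(4K/\gamma+\gamma+C/2+64\gamma z\bigr)\sqrt{t_i}=C\sqrt{t_i}.\qedhere
\]
\end{proof}

We can now state the formal version of Theorem~\ref{thm:informal}. Only an average of the $Z_k$ enters, so no union bound over time is needed.

\begin{theorem}\label{thm:regret}
Run Algorithm~\ref{alg:greedy} with either schedule and any $\gamma>0$. Let $T$ be the last round of a step, which for the per-round schedule is any round. For every $D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T\le\Bigl(\frac{11K}{\gamma}+174\,\gamma\log\frac{3|\Pi|}{\delta}\Bigr)\sqrt T .
\]
Also $\E R_T\le(11K/\gamma+174\gamma d)\sqrt T$. In particular, $\gamma=\gamma_0$ gives $\E R_T\le88\sqrt{KTd}$.
\end{theorem}
\begin{proof}
Let $T=t_j$. Lemma~\ref{lem:main} with $\pi=\pi^*$ gives $R_T\le\frac43\Phi_j$. By convexity and Lemma~\ref{lem:dev}, $\E e^{\bar Z_j}\le3|\Pi|$. Hence $\E\bar Z_j\le d$ by Jensen's inequality, and $\bar Z_j\le\log(3|\Pi|/\delta)$ with probability at least $1-\delta$ by Markov's inequality. Substitute these in Lemma~\ref{lem:phi} and use $d\ge1$.
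\end{proof}

For a horizon in the middle of a batch, the bounds at most double (Appendix~\ref{app:details}). For infinite classes, the growth function replaces $|\Pi|$ (Appendix~\ref{app:infinite}).

\paragraph{Approximate oracles.}
The oracle only needs to reach statistical accuracy. Suppose $\hat L_k(\pi_k)\le\min_\pi\hat L_k(\pi)+\xi/\sqrt{t_k}$ for all $k$. By~\eqref{eq:sum}, Lemma~\ref{lem:main} then holds with $2\xi\sqrt{t_j}$ added to the definition of $\Phi_j$. This raises $C$ in Lemma~\ref{lem:phi} by $4\xi$, and the regret bound by at most $6\xi\sqrt T$.

\paragraph{The greedy policies form a cover.}
Let $T=t_j$, let $\bar p(a|x)=\sum_{k\le j}n_kI_k(x,a)/T$ be the time average of the policies played, and let $\mu=1/(\beta_jT)$. By~\eqref{eq:a1}, $T=\sum_{k\le j}n_kI_k\beta_kA_k+A_j^+$. The Cauchy--Schwarz inequality then shows that $T/(\bar p+\mu)$ is at most the left side of~\eqref{eq:a3}. Together with~\eqref{eq:main}, this gives for every $\pi\in\Pi$
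\[
\E_D\Bigl[\frac{\ell(\pi(x))}{\bar p(\pi(x)|x)+\mu}\Bigr]\le\frac{2\gamma B_j(\pi)}{\sqrt T}\le\tfrac52\gamma\sqrt T\,\Delta(\pi)+\frac{2\gamma\Phi_j}{\sqrt T}.
\]
For $\gamma=\gamma_0$ the last term has expectation $O(K)$. This is a loss-weighted form of the variance constraint that \citet{agarwal14} enforce by coordinate descent.

\subsection{Encodings and Reductions}

Following \citet{bietti}, the \emph{encoding} $c\in\mathbb R$ gives the learner the loss $c+\ell_t(a_t)$, while regret is measured with the original losses. The next result shows that the encoding, the weights and the choice of oracle all matter.

\begin{proposition}\label{prop:necessary}
Consider per-round greedy play with a deterministic oracle.
\begin{enumerate}
\item[(a)] For $c\ge0$, Algorithm~\ref{alg:greedy} satisfies the bounds of Theorem~\ref{thm:regret} multiplied by $1+c$. For $c<0$, it has regret $\min(1,|c|/2)\,T$ on some instance, and so does CSC with any other positive weights.
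\item[(b)] For $c\ge0$, CSC with unit weights (IPS with propensity one) has regret at least $(T-1)/6$ on some instance.
\item[(c)] For any $c$ and any weights, acting greedily on a weighted least-squares fit can have regret $T/2$, even when the regression class contains the true losses.
\end{enumerate}
\end{proposition}
\begin{proof}
For $c\ge0$, dividing the encoded losses by $1+c$ puts them in $[0,1]$ without changing the set of minimizers. This gives the first claim. All the examples have one context, two actions, the two constant policies, and deterministic losses.

(a) Give loss $g=\min(1,|c|/2)$ to the action that the oracle picks on the empty dataset, and loss $0$ to the other. Since $c+g<0$, the first action has negative empirical cost from then on. The other keeps cost zero and is never played.

(b) Let the losses be $1/2$ and $1$, and let $N_1,N_2$ count the plays. The first action is played only when $(c+\frac12)N_1\le(c+1)N_2$, which implies $N_1\le2N_2$. Hence $N_1\le2N_2+1$ at all times, and $N_2\ge(T-1)/3$.

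(c) Take the regressors $f=c+(\frac12,1)$ and $f'=c+(\frac12,0)$, and let $f'$ be the true encoded loss. They agree on the first action. An oracle that breaks ties toward $f$ therefore returns $f$ forever.
\end{proof}

\subsection{Removing the Hyperparameter}

Overfitting can only lower the training loss, and so can the bias. The training loss is thus a lower bound on $L(\pi^*)$ up to the noise of the single policy $\pi^*$. This lets the learner certify its regret from the observable gap~\eqref{eq:gap}.

\begin{theorem}[Regret certificate]\label{thm:cert}
Run Algorithm~\ref{alg:greedy} with the per-round schedule on any class, finite or not, that contains an optimal policy $\pi^*$. Let $g_t=\max_{s\le t}\max(G_s,0)/\sqrt s$. For any $z>0$, with probability at least $1-5Te^{-z}$, for all $t\le T$,
\[
R_t\le\tfrac43\bigl(g_t+\sqrt z+32\gamma z\bigr)\sqrt t .
\]
\end{theorem}
\begin{proof}
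By Lemma~\ref{lem:dev}, Azuma's inequality and a union bound, the following holds with probability at least $1-5Te^{-z}$:
\begin{equation}\label{eq:event}
Z_u(\{\pi^*\})\le z\quad\text{and}\quad\Bigl|\sum_{s\le u}\bigl(\ell_s(a_s)-L(\pi_s)\bigr)\Bigr|\le\sqrt{uz}\qquad\text{for all }u\le T.
\end{equation}
On this event, $\hat L_s(\pi_s)\le\hat L_s(\pi^*)$ together with~\eqref{eq:b1} and~\eqref{eq:dev} gives
\[
\Delta(\pi_s)+b_s(\pi^*)\le L(\pi_s)-\hat L_s(\pi_s)+\frac{B_{s-1}(\pi^*)}{8s}+\frac{16\gamma z}{\sqrt s}.
\]
Fix $t$ and let $C=\frac43(g_t+\sqrt z+32\gamma z)$. Summing over $s\le u$, for any $u\le t$, yields
\[
R_u+B_u(\pi^*)\le\tfrac34C\sqrt u+\sum_{s\le u}\frac{B_{s-1}(\pi^*)}{8s}.
\]
If $B_{s-1}(\pi^*)\le C\sqrt s$ for all $s\le u$, the last sum is at most $C\sqrt u/4$. Induction on $u$ therefore gives $R_u+B_u(\pi^*)\le C\sqrt u$.
\end{proof}

\begin{theorem}\label{thm:tuned}
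Let $K=\E|\Pi(x)|$ and $z'=\log(5T^3|\Pi|)$. With probability at least $1-2/T$, Algorithm~\ref{alg:tuned} has regret
\[
R_T=O\Bigl(\sqrt{KTz'\log(Kz')}\Bigr).
\]
\end{theorem}
\begin{proof}
At most $T$ copies are started. Each starts at a stopping time, so it sees fresh i.i.d.\ data, and for the analysis we may let it run for $T$ rounds. With probability at least $1-5T^2e^{-z}=1-1/T$, event~\eqref{eq:event} holds for every copy that is started.

Consider a copy with parameters $(H,\gamma)$ that lasts $\tau$ rounds. Since $G_t$ grows by at most one per round, $g_\tau\le H+1\le\frac32H$. The constraints on $\gamma$ give $\gamma z\le H$ and $\sqrt z\le H$. By Theorem~\ref{thm:cert}, the regret of this copy is at most $46H\sqrt\tau$.

Next we find a copy that is never stopped. Let $\gamma^*$ be the power of two with $\frac12\sqrt{K/z'}<\gamma^*\le\sqrt{K/z'}$, and let $H^*$ be the least power of two that is at least $200\sqrt{Kz'}$. Since $K\ge1$ and $z\le z'$, we have $1/H^*\le\gamma^*\le H^*/z$, so this pair is on the list. Suppose it is reached. By Lemma~\ref{lem:dev}, it has $Z_s\le z'$ for all $s\le T$, except with probability $3Te^{-z}\le1/T$. Lemma~\ref{lem:phi} then gives $\Phi_t\le146\sqrt{Kz't}$. By~\eqref{eq:b1}, \eqref{eq:b2} and Lemma~\ref{lem:main},
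\[
\sum_{s\le t}\bigl(L(\pi_s)-\hat L_s(\pi_s)\bigr)\le\sum_{s\le t}\bigl(b_s(\pi_s)+e_s\bigr)+\tfrac14R_t\le\tfrac43\Phi_t .
\]
With~\eqref{eq:event}, this gives $G_t\le196\sqrt{Kz't}\le H^*\sqrt t$ for all $t\le T$. So every copy that is started has $H\le H^*$.

Each value of $H$ is used by at most $2\log_2H+1$ copies. If copy $i$ has threshold $H_i$ and length $\tau_i$, the Cauchy--Schwarz inequality gives
\[
R_T\le46\sum_iH_i\sqrt{\tau_i}\le46\Bigl(T\sum_iH_i^2\Bigr)^{1/2}=O\bigl(H^*\sqrt{T\log H^*}\bigr).\qedhere
\]
\end{proof}

The same bound holds in expectation. Running Algorithm~\ref{alg:tuned} on doubling horizons preserves the expected bound and removes its last input.

\subsection{Counterfactual Evaluation}

Suppose there are exactly $K$ actions and learning stops at round $T=t_j$. The remaining bias can be removed by a \emph{closing phase} that plays each action for $m=\lceil1/\beta_j\rceil$ rounds, whatever the context. In these rounds set
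\[
\hat\ell_t(a)=\tfrac1mA_j^+(x_t,a_t)\,\ell_t(a_t)\,\1\{a=a_t\},
\]
and define $\tilde L(\pi)=\frac1T\sum_{t\le T+Km}\hat\ell_t(\pi(x_t))$.

\begin{theorem}\label{thm:cfe}
For Algorithm~\ref{alg:greedy} with $\gamma=\gamma_0$, the closing phase lasts at most $K+4\sqrt{KTd}$ rounds. For every fixed policy $\pi$, in $\Pi$ or not, $\tilde L(\pi)$ is an unbiased estimate of $L(\pi)$ with variance at most $\sqrt{K/(Td)}$. For $\pi\in\Pi$,
\[
\operatorname{Var}\tilde L(\pi)\le\frac{33K}{T}+\Delta(\pi)\sqrt{\frac K{Td}} .
\]
\end{theorem}
\begin{proof}
Both schedules have $m\le1+\sqrt T/\gamma$ (see Appendix~\ref{app:details} for the batched one), which gives the length. By~\eqref{eq:a1}, the conditional means of $\hat\ell_t(\pi(x_t))$ over the first $T$ rounds add up to $\E_D[\ell(\pi(x))(T-A_j^+(x,\pi(x)))]$. Those of the closing rounds add up to $\E_D[\ell(\pi(x))A_j^+(x,\pi(x))]$. The total is $TL(\pi)$ on every history. Thus $T(\tilde L(\pi)-L(\pi))$ is a sum of martingale differences, and $\tilde L(\pi)$ is unbiased.

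The conditional second moments of the closing rounds add up to at most $\beta_j\E_D[\ell(\pi(x))A_j^+(x,\pi(x))^2]$. This corresponds to the extra term on the left of~\eqref{eq:a3}, so~\eqref{eq:b3} still holds with the closing rounds included. Hence
\[
\operatorname{Var}\tilde L(\pi)\le2\gamma\,\E B_j(\pi)/T^{3/2}.
\]
For any policy, $B_j(\pi)\le T$. For $\pi\in\Pi$, Lemmas~\ref{lem:main} and~\ref{lem:phi} give $\E B_j(\pi)\le\frac54T\Delta(\pi)+(8K/\gamma+130\gamma d)\sqrt T$. Substituting $\gamma^2=K/(16d)$ proves both bounds.
\end{proof}

The proof of unbiasedness does not use the greedy choice. It applies to any adaptively chosen logging policies, a case left open by \citet{strehl}, as long as those policies are stored and the closing phase is run.

\subsection{Episodic Problems}

Consider i.i.d.\ episodes in an arbitrary environment, which may be partially observed or non-Markovian. A policy maps the history within an episode to an action, and each episode has a loss in $[0,1]$. As in the trajectory trees of \citet{kearns}, collect all the randomness of an episode in a seed~$x$, which the learner never sees. Let $K$ be the expected number of distinct trajectories that the policies in $\Pi$ generate on a common seed.

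\begin{corollary}
Theorems~\ref{thm:regret}, \ref{thm:cert} and~\ref{thm:tuned} hold in this setting, with $T$ counting episodes. The oracle minimizes the total weighted loss of the recorded trajectories with which a policy is consistent.
\end{corollary}
\begin{proof}
Treat $x$ as the context, and the trajectory generated by $\pi$ as its action $\pi(x)$. The algorithms use $x_t$ only through the indicators $\1\{\pi(x_t)=a_t\}$. Such an indicator equals one exactly when $\pi$ chooses the recorded action after every prefix of the recorded trajectory. This can be checked without the seed.
\end{proof}

For example, a class of stopping rules with horizon $h$ has $K\le h+1$. No simulator is needed, since the learner never asks where an unplayed policy would have led. This does not conflict with the lower bounds of \citet{jia}, whose spanning capacity counts state-action pairs and can be much smaller than~$K$.

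\section{Discussion and Takeaways}\label{sec:discussion}

In the agnostic i.i.d.\ setting, all the exploration needed for worst-case optimal regret can be placed in the loss estimator. The learner itself only has to run supervised learning on a growing dataset and play the result.

\paragraph{Guidelines for practitioners.}
\begin{itemize}
\item A system that periodically retrains and deploys a deterministic policy should keep its old policies. Running them on each new context supplies the importance weights.
\item With this estimator, losses must be encoded as nonnegative numbers, preferably with the smallest offset that achieves this (Proposition~\ref{prop:necessary}).
\item In the batched schedule, the length of the batches sets the amount of exploration. Longer batches explore more and tolerate richer classes.
\item The gap between observed loss and training loss is worth monitoring, since it bounds the regret whatever the size of the class (Theorem~\ref{thm:cert}).
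\end{itemize}

\paragraph{Open questions for theoreticians.}
Our bounds are of order $\sqrt T$ even on easy instances. Small-loss bounds are impossible in general for learners that commit to a policy in $\Pi$ before seeing the context \citep{marinov}. It remains possible that data-dependent rates $\alpha_j$ give faster rates under low noise while keeping the learner greedy. It is also open which convex surrogates or incremental solvers can replace the CSC oracle.

\paragraph{Limitations of the study.}
The results concern Greedy with a CSC oracle that is accurate to order $1/\sqrt t$. Such oracles are intractable in the worst case for many classes, a limitation shared with earlier agnostic methods. The results do not cover the regression-based Greedy tested by \citet{bietti}, and Proposition~\ref{prop:necessary}(c) shows that no reweighting makes regression-based greedy play safe in general. We assume stationary data, we have not optimized constants, and we report no experiments.

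\appendix
\section{Algorithm Details}\label{app:details}

\paragraph{Schedules.}
Condition~\eqref{eq:schedule} is immediate for the per-round schedule. For the batched schedule, $\beta_j=1/n_j\le\gamma/\sqrt{t_j}$ by definition. Any $n$ that is admissible at step $j+1$ is admissible at step $j$, so $n_j$ is nondecreasing. Minimality gives $n_j\le1+\sqrt{t_j}/\gamma$, which is at most $2\sqrt{t_j}/\gamma$ when $t_j>\gamma^2$.

\paragraph{Horizons inside a batch.}
If $\gamma\sqrt T<1$, then $R_T\le T\le\sqrt T/\gamma$ and there is nothing to prove. Otherwise let $t_{j-1}<T\le t_j$. Then $t_j\le T-1+n_j\le T+\sqrt{t_j}/\gamma$, so $\sqrt{t_j}\le\sqrt T+1/\gamma\le2\sqrt T$. Since $R_T\le R_{t_j}$, the bounds of Theorem~\ref{thm:regret} at most double.

\paragraph{Computation.}
The per-round schedule makes one oracle call and $t$ policy evaluations in round $t$. For the batched schedule with $T=t_J$, the number of oracle calls is $J=\sum_{k\le J}n_k\beta_k\le2\gamma\sqrt T$.

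To compute a weight in batch $j$, evaluate $\pi_{j-1},\pi_{j-2},\dots$ at $x_t$ until some $\pi_i$ returns $a_t$, and set $i=0$ if none does. The weight is $(t_j-t_i)/n_j$, and the search takes at most $j-i$ evaluations. For a fixed pair $(x,a)$, these differences $j-i$ add up to at most $J$ over the steps with $I_j(x,a)=1$. The expected total number of evaluations is therefore at most $Kn_JJ\le K(J+J\sqrt T/\gamma)\le3KT$.

\section{Infinite Policy Classes}\label{app:infinite}

Let $\mathcal N(m)$ be the largest number of distinct action vectors that $\Pi$ induces on $m$ contexts. We assume that $\pi^*$ exists and that the suprema and selections below are measurable.

\begin{theorem}
Theorem~\ref{thm:regret} holds for any class $\Pi$, with $\log(3|\Pi|/\delta)$ replaced by $2\log(3\mathcal N(2T)/\delta)$ and $d$ replaced by $2\log(3\mathcal N(2T))$.
\end{theorem}

A class of Natarajan dimension $v$ over $K$ actions has $\mathcal N(m)\le(mK^2)^v$ \citep{natarajan}. With the corresponding $\gamma_0$, the expected regret is $O(\sqrt{KTv\log(KT)})$. This covers linear policies.

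\begin{proof}
We may assume $\gamma\sqrt T\ge1$, since otherwise the bound exceeds $T$. Write $\mathcal N=\mathcal N(2T)$, and define $Z_j(\Pi)$ by~\eqref{eq:dev}. Lemmas~\ref{lem:main} and~\ref{lem:phi} do not use finiteness. It therefore suffices to show that $\E e^{Z_j(\Pi)/2}\le3\mathcal N$ whenever $t_j\le T$.

Draw ghost contexts $x'_1,\dots,x'_T$ independently of the run. Let $\Pi'$ contain one policy for each action vector on the ghost contexts, so $|\Pi'|\le\mathcal N$. Let $W$ be the largest number of real contexts $x_1,\dots,x_T$ on which two policies of $\Pi$ can disagree while agreeing on all ghost contexts. Let $\bar W$ be the conditional expectation of $W$ given the ghost contexts.

We first show that $\E2^W\le\mathcal N^2$. Swap each pair $(x_t,x'_t)$ independently with probability $1/2$, which preserves the joint distribution, and condition on the unordered pairs. Fix two action vectors on these $2T$ points, and suppose they disagree on $r$ points. They agree on all ghost contexts with probability at most $2^{-r}$, and in that case they disagree on exactly $r$ real contexts. Each of the at most $\mathcal N^2$ pairs of vectors thus contributes at most one to $\E2^W$. By convexity and Jensen's inequality,
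\[
\E e^{(W+\bar W)/8}\le\E e^{W/4}\le\E2^{W/2}\le\mathcal N .
\]

Now take $\pi\in\Pi$ and its representative $\pi'\in\Pi'$. Let $\rho$ be the probability that they disagree on a fresh context, so that $T\rho\le\bar W$. The estimates up to step $j$ lie in $[0,\gamma\sqrt{t_j}]$, and $|b_k(\pi)-b_k(\pi')|\le\rho$. Hence
\[
|M_j(\pi)-M_j(\pi')|\le\gamma\sqrt{t_j}\,(W+\bar W),\qquad
|B_{j-1}(\pi)-B_{j-1}(\pi')|\le t_j\bar W/T\le\gamma\sqrt{t_j}\,\bar W,
\]
where the last step uses $\gamma\sqrt T\ge1$. It follows that $Z_j(\Pi)\le Z_j(\Pi')+(W+\bar W)/8$. The set $\Pi'$ is independent of the run, so Lemma~\ref{lem:dev} gives $\E e^{Z_j(\Pi')}\le3\mathcal N$. The Cauchy--Schwarz inequality now yields $\E e^{Z_j(\Pi)/2}\le\sqrt3\,\mathcal N$.
\end{proof}

\end{document}
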